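# Minimax rates for robust pointwise regression with and without the incomplete cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is to be estimated at a point. The covariates are always recorded correctly and responses are missing at random, except that a proportion $\varepsilon$ of the units is anomalous, both in the response and in whether it is observed. We determine how much is lost by deleting the incomplete cases. We assume Hölder regression and scale functions, symmetric errors and a design described by three local exponents. For every sample size $n$ and every $\varepsilon\le 1/2$, we find the minimax risk up to constant factors, both among complete-case estimators and among all estimators. The two risks have the same order when the covariate density is bounded. When the covariates may cluster near the point, deletion can cost a power of $\varepsilon$. The optimal rate is attained by a local $M$-smoother that uses the incomplete cases to thin the design. It is tuned to the smoothness and design classes, but not to $\varepsilon$. In one regime the rate involves $n\log n$ in place of $n$, as in the estimation of unseen species.

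*AMS Subject Classification:* Primary 62G35; Secondary 62G08, 62D10, 62C20.

*Key words and phrases:* Complete-case analysis, Contamination, Minimax rates, Missing responses, Nonparametric regression.

## 1 Introduction

Consider a real response $y_i$ and a covariate $\mathbf x_i\in[-1,1)^d$ related by

$$y_i=m(\mathbf x_i)+\sigma(\mathbf x_i)\,u_i,\qquad 1\le i\le n,\tag{1}$$

where the errors $u_i$ have a symmetric law $F_0$ and are independent of the covariates. When some responses are missing, one must decide what to do with the incomplete cases, for which only the covariate is available.

If responses are missing at random and there are no outliers, little is at stake. Imputation changes the constants in the risk of a given smoother (Chu and Cheng, 1995; González-Manteiga and Pérez-González, 2004). Under regularity conditions, however, estimators that delete the incomplete cases are already minimax for $m$ (Efromovich, 2011) and efficient for features of the conditional law (Müller and Schick, 2017).

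Boente, González-Manteiga and Pérez-González (2009) brought outliers into this problem. They defined a simplified local $M$-smoother, which deletes the incomplete cases, and an imputed one, which fills them in. They proved consistency and asymptotic normality for both. In their simulations the advantage of imputation grows with the contamination. This raises a question that their limit theorems leave open: can contamination make the incomplete cases so informative that no complete-case estimator can compete?

We answer this question for the minimax root mean squared error at a point. Each unit is anomalous with probability $\varepsilon$. An anomalous unit keeps its covariate, but its response and its missingness indicator are arbitrary. The functions $m$ and $\sigma$ have Hölder smoothness $\beta$. The design conditions, stated precisely in Section 3.1, concern the cube of radius $h$ around the point:

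- Its probability is at most of order $h^{d-a}$. Thus $a=0$ covers bounded densities, and $a=d$ is no restriction.
- A fixed small proportion of its volume is covered by pieces of diameter of order $h^s$, at unknown locations. On them the covariate density is bounded below and the response probability is at least of order $h^b$.

Over this class, the best complete-case estimator has risk of order

$$n^{-\frac{\beta}{2\beta+b+d}}+\varepsilon^{\frac{\beta}{\beta+b+a}}.\tag{2}$$

Our main result is that the best of all estimators has risk of order

$$n^{-\frac{\beta}{2\beta+b+d}}+\varepsilon^{\frac{\beta}{\beta+b}}+\min\left\{\varepsilon^{\frac{\beta}{\beta+b+a}},\ \Big(\frac{\varepsilon}{n\Lambda}\Big)^{\frac{\beta}{\beta+b+sd}}\right\},\tag{3}$$

where $\Lambda$ is the explicit logarithm given in (9). Both statements hold for all $n$ and all $\varepsilon\le1/2$, with no logarithmic gap.

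For example, let $a=d$, $b=0$ and $s=1$. The contamination term is then $\varepsilon^{\beta/(\beta+d)}$ without the incomplete cases and $\varepsilon$ with them. For general $s$, the incomplete cases are as useful as exact knowledge of the covariate law whenever $sd\le2\beta+b+d$. When $a>0$ this threshold is sharp.

Several earlier results are close to ours. With complete data, Du et al. (2018) obtained the contamination term $\varepsilon$ for a regular design. Zhao and Wan (2023) obtained $\varepsilon^{1/(1+d)}$, up to logarithms, for Lipschitz functions in supremum norm when an adversary chooses which responses to alter. Li and Neykov (2026) treat $L_2$ risk over general classes, and Diakonikolas et al. (2026) show that clean covariates improve robust linear regression.

For missing data, our model is a conditional version of the arbitrary contamination model of Ma et al. (2024), who showed that a low response rate amplifies contamination. Chaudhuri, Li and Courtade (2025) studied means and linear regression when each observation has its own known probability of being corrupted. Here these probabilities are unknown, and the complete cases do not reveal them. As far as we know, the rates (2) and (3) and the separation between them are new.

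The first term in both rates is familiar from degenerate designs (Gaïffas, 2005). Our weights adapt the smoothed estimators of unseen species of Good and Toulmin (1956), Efron and Thisted (1976) and Orlitsky, Suresh and Wu (2016). The lower bounds combine overlapping contamination neighborhoods (Huber, 1964; Chen, Gao and Ren, 2018) with moment matching for Poisson mixtures (Wu and Yang, 2019).

Section 2 defines the model and the estimators. Section 3 treats complete-case estimators and Section 4 treats unrestricted ones. The rates are compared in Section 5, and Section 6 contains final comments. Proofs are collected in the Appendix.

## 2 Robust Proposals

We observe independent copies $(\mathbf x_i,\delta_i,\delta_iy_i)$ of $(\mathbf X,\delta,\delta Y)$, where $\delta=1$ when the response is available and $\mathbf X$ has law $\mu$. Whatever its covariate, a unit is regular with probability $1-\varepsilon$ and anomalous otherwise. A regular unit follows (1) and responds with probability $p(\mathbf X)$, independently of its error. Thus

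$$P(\delta=1,\,Y\in dy\mid \mathbf X=\mathbf x)=(1-\varepsilon)\,p(\mathbf x)\,P\{m(\mathbf x)+\sigma(\mathbf x)u\in dy\}+\varepsilon\,q_{\mathbf x}(dy),\tag{4}$$

where $q_{\mathbf x}$ is an arbitrary kernel of total mass at most one. The target is $m(\mathbf 0)$.

By (4), a complete case at $\mathbf x$ may be anomalous with probability as large as $\varepsilon/\{(1-\varepsilon)p(\mathbf x)+\varepsilon\}$. The locations of the complete cases reveal only the product of the covariate density and the response rate. They do not distinguish a sparse region where most units respond from a crowded region where few do. Only the first kind of region can be trusted.

Let $\mathbb D=\{1,1/2,1/4,\dots\}$ and $I_h=[-h,h)^d$. A dyadic cube of side $\ell\in\mathbb D$ is a set $\ell(\mathbf j+[0,1)^d)$ with $\mathbf j\in\mathbb Z^d$. We write $|A|$ for Lebesgue measure and $\mathcal P$ for the polynomials of degree less than $\beta$.

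The procedures use the parameters $\beta,L,b,s,\kappa$ of Section 3.1 and three constants $M,\tau_0,K$, with $M$ a power of two. These constants are fixed in the Appendix and do not depend on $n$ or $\varepsilon$. Put $h_0=n^{-1/(2\beta+b+d)}$ and fix a bandwidth $h\in\mathbb D$ with $h\ge h_0$.

### 2.1 Complete-Case Local $M$-Smoother

Divide $I_h$ into dyadic cubes of side $h/M$, called *blocks*. Given preliminary weights $v_i$, define for each block $B$

$$S_B[f]=\sum_{i:\,\mathbf x_i\in B}v_i\,\delta_i\,f(\mathbf x_i,y_i).$$

Call $B$ *active* if $S_B[1]\ge\tau$, where $\tau=\tau_0h^{b+d}$. Let $(\gamma_B)$ be the solution of smallest Euclidean norm of

$$\sum_{B\text{ active}}\gamma_B\,\frac{S_B[P]}{S_B[1]}=P(\mathbf 0)\qquad\text{for all }P\in\mathcal P.\tag{5}$$

Set $w_i=\gamma_Bv_i\delta_i/S_B[1]$ if $\mathbf x_i$ lies in an active block $B$, and $w_i=0$ otherwise. With the score $\psi=\tanh$, let $\widehat m_h$ be the smallest minimizer of

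$$\Big|\sum_i w_i\,\psi(y_i-t)\Big|,\qquad -L\le t\le L.\tag{6}$$

If (5) has no solution, let $\widehat m_h=0$. The *complete-case smoother* corresponds to $v_i=1/n$.

### 2.2 Thinned Local $M$-Smoother

The *thinned smoother* differs only in its preliminary weights. Let

$$k=\Big\lfloor\tfrac14\log_2(h/h_0)\Big\rfloor,\qquad \Phi_k(N)=1-(-1)^N\binom kN,\quad N=0,1,2,\dots$$

Divide $I_h$ into dyadic *cells* whose side $\ell$ is the largest element of $\mathbb D$ not exceeding

$$\min\big\{\kappa h^s,\ h/M,\ [n(k+1)]^{-1/d}\big\}.$$

Draw a Poisson variable $n'$ with mean $n/2$ and keep the first $n'$ units. If $n'>n$, return the estimate $0$. Let $N_A$ be the number of kept units in the cell $A$, *complete or not*. For a kept unit in $A$, put

$$v_i=\frac{\Phi_k(N_A)}{n(k+1)\,N_A},\tag{7}$$

and give the other units weight zero.

When $k=0$, every occupied cell receives weight $1/n$, shared equally among its units, and the shares of the incomplete cases are discarded. A respondent surrounded by nonrespondents therefore counts for little. Imputation within the cell would do the opposite, since it transfers the weight of the nonrespondents to the respondents.

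For general $k$, the expected weight of a cell is of order $\min\{\mu(A),1/[n(k+1)]\}$. The cap on crowded cells is thus lowered by a factor $k+1$. The price is a larger variance and, when $k\ge3$, weights of both signs.

### 2.3 Data-Driven Selection of the Smoothing Parameter

We avoid the need to know $\varepsilon$ by a variant of the method of Lepski (1990). Start from $\check m_1=\widehat m_1$. As long as $h/2\ge h_0$, let

$$\check m_{h/2}=\text{the point of }[\check m_h-Kh^\beta,\ \check m_h+Kh^\beta]\text{ closest to }\widehat m_{h/2}.\tag{8}$$

The last value computed is the final estimate. We denote it by $\widehat m_{\rm C}$ for the complete-case weights and by $\widehat m_{\rm T}$ for the thinned weights.

## 3 Minimax Properties of Complete-Case Estimators

### 3.1 Assumptions

Fix $\beta>0$, $L\ge1$, $0\le a\le d$, $b\ge0$, $s\ge1$ and $0<\kappa\le1$. Let $\|\cdot\|_\beta$ be the Hölder norm on $I_1$. It bounds the derivatives of order at most $r=\lceil\beta\rceil-1$ and the $(\beta-r)$-Hölder constants of those of order $r$.

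**H1.** $\|m\|_\beta\le L$, $\|\sigma\|_\beta\le L$ and $\sigma\ge1/L$.

**H2.** $F_0$ is symmetric about zero and gives mass at least $1/2$ to $[-2,2]$.

**H3.** $\mu(I_h)\le h^{d-a}/\kappa$ for every $h\in\mathbb D$.

**H4.** For every $h\in\mathbb D$ there is a set $G_h\subset I_h$ that is a union of dyadic cubes of side at least $\kappa h^s$ and satisfies

$$|G_h|\ge\kappa h^d,\qquad p\ge\kappa h^b\ \text{ on }G_h,\qquad \mu(A)\ge\kappa|A|\ \text{ for all Borel }A\subset G_h.$$

**Remark 3.1.1.** No moments or density are required of $F_0$, and no smoothness is required of $\mu$ or $p$. Suppose that the covariate density is bounded, and that both it and $p$ are bounded away from zero near the origin. Then **H3** and **H4** hold with $a=b=0$, $s=1$ and some $\kappa$. If the lower bounds hold only on a truncated cone with vertex at the origin, and there is no upper bound, we may take $a=d$, $b=0$ and $s=1$.

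The maximal risk of an estimator is

$$R(\widehat m)=\sup\big[E\{\widehat m-m(\mathbf 0)\}^2\big]^{1/2}.$$

Here and below, suprema are over all $(m,\sigma,F_0,\mu,p,q)$ satisfying **H1** to **H4**. A *complete-case estimator* is a possibly randomized function of $(\delta_i,\delta_i\mathbf x_i,\delta_iy_i)_{i\le n}$. It may use the number of incomplete cases, but not their covariates.

The rates are expressed through $h_0$ and

$$h_1=\varepsilon^{\frac1{\beta+b}},\qquad h_2=\varepsilon^{\frac1{\beta+b+a}},\qquad h_3=\Big(\frac{\varepsilon}{n\Lambda}\Big)^{\frac1{\beta+b+sd}},\qquad \Lambda=\log\Big(e+\frac{\varepsilon}{n\,h_0^{\beta+b+sd}}\Big).\tag{9}$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $(\beta,L,d,a,b,s,\kappa)$. The lower bounds require $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $d$. They apply even to estimators that know $\varepsilon$.

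### 3.2 Optimal Rate

**Proposition 3.2.1.** *Assume **H1** to **H4**, and let $n\ge1$ and $0\le\varepsilon\le1/2$. Put $\rho_{\rm cc}=\max(h_0,h_2)^\beta$.*

*a) $R(\widehat m_{\rm C})\le C\rho_{\rm cc}$.*

*b) If $\kappa\le\kappa_0$, every complete-case estimator satisfies $\sup P\{|\widehat m-m(\mathbf 0)|\ge c\rho_{\rm cc}\}\ge1/4$.*

**Remark 3.2.1.** For $\beta=1$, $b=0$ and $a=d$, the contamination term is $\varepsilon^{1/(1+d)}$. This is the term found by Zhao and Wan (2023) for an adversary who chooses where to attack. In (4) the anomalous units are spread evenly over the sample, but they may be concentrated among the complete cases near the origin.

### 3.3 Imputation Followed by a Local Median

An imputed smoother uses the covariates of the incomplete cases, so Proposition 3.2.1 does not cover it. When its second stage is a local median, it nevertheless has the same limitation.

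**Proposition 3.3.1.** *Assume **H1** to **H4** with $a=d$ and $\kappa\le\kappa_0$, and let $n\ge12$ and $0\le\varepsilon\le1/2$. Let $\widetilde m(\cdot)$ be any complete-case estimator of the function $m$, and put $\widehat y_i=\delta_iy_i+(1-\delta_i)\widetilde m(\mathbf x_i)$. Let $\widehat m_{\rm I}$ be a median of the $\widehat y_i$ with weights $\mathcal K(\mathbf x_i/\widehat h)$, where $0\le\mathcal K\le\mathcal K(\mathbf 0)$, $\mathcal K(\mathbf 0)>0$, and $\widehat h>0$ may depend on all the data. Then*

$$\sup P\{|\widehat m_{\rm I}-m(\mathbf 0)|\ge c\,h_2^\beta\}\ge1/4.$$

## 4 Minimax Properties of the Thinned Smoother

### 4.1 Optimal Rate

The following is the main result.

**Theorem 4.1.1.** *Assume **H1** to **H4**, and let $n\ge1$ and $0\le\varepsilon\le1/2$. Put*

$$\rho_{\rm all}=\max\{h_0,\ h_1,\ \min(h_2,h_3)\}^\beta.$$

*a) $R(\widehat m_{\rm T})\le C\rho_{\rm all}$.*

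*b) If $\kappa\le\kappa_0$, every estimator based on $(\mathbf x_i,\delta_i,\delta_iy_i)_{i\le n}$ satisfies $\sup P\{|\widehat m-m(\mathbf 0)|\ge c\rho_{\rm all}\}\ge1/4$.*

**Remark 4.1.1.** The thinned smoother does not estimate $p$ on the cells and does not locate $G_h$. It remains optimal when almost all the pieces of $G_h$ contain no observation.

**Remark 4.1.2.** The exponent $s$ can be read as a smoothness condition on $p$. Let $0<\alpha\le\min(1,b)$, and replace **H4** by the following conditions:

- $|p(\mathbf x)-p(\mathbf x')|\le32\|\mathbf x-\mathbf x'\|_\infty^\alpha$ for all $\mathbf x,\mathbf x'$;
- $\mu$ has a density at least $\kappa$ on $I_1$;
- $|\{\mathbf x\in I_h:p(\mathbf x)\ge\kappa h^b\}|\ge\kappa h^d$ for all $h\in\mathbb D$.

Then **H4** holds with $s=b/\alpha$ and a smaller $\kappa$. Indeed, take for $G_h$ the union of the largest dyadic cubes of side at most $(\kappa h^b/64)^{1/\alpha}$ that meet the last set. Conversely, the distributions used in the lower bounds satisfy these three conditions (Lemma A.4). Hence Proposition 3.2.1 and Theorem 4.1.1 also give the exact rates over this class, with $s=b/\alpha$.

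### 4.2 Known Covariate Distribution

The next result gives the rate available when $\mu$ is known.

**Proposition 4.2.1.** *Assume **H1** to **H4** with $\kappa\le\kappa_0$, and let $n\ge1$ and $0\le\varepsilon\le1/2$. Among estimators allowed to depend on $\mu$, the minimax risk is of order $\rho_\mu=\max(h_0,h_1)^\beta$. It is attained by an estimator that uses only $\mu$ and the complete cases.*

## 5 Comparison of the Rates

**Corollary 5.1.** *Let $n\ge1$ and $0\le\varepsilon\le1/2$.*

*a) If $a=0$, then $\rho_{\rm cc}=\rho_{\rm all}=\rho_\mu$.*

*b) If $a>0$ and $\varepsilon\ge n^{-(\beta+b)/\max(sd,\,2\beta+b+d)}$, then $\rho_{\rm all}=\varepsilon^{\beta/(\beta+b)}$, whereas $\rho_{\rm cc}=\varepsilon^{\beta/(\beta+b+a)}$.*

*c) If $a>0$, then $\rho_{\rm all}\asymp\rho_\mu$ uniformly in $n$ and $\varepsilon$ if and only if $sd\le2\beta+b+d$.*

Table 1 gives an example in which all four regimes of Theorem 4.1.1 occur. Under heavy contamination the incomplete cases are as good as knowing $\mu$. They then help only partly, next they cease to help, and finally the contamination no longer affects the rate.

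| $\varepsilon=n^{-t}$ | Complete cases | All cases | Known $\mu$ |
|---|---|---|---|
| $0<t\le1/8$ | $\varepsilon^{1/3}$ | $\varepsilon$ | $\varepsilon$ |
| $1/8<t\le1/2$ | $\varepsilon^{1/3}$ | $\{\varepsilon/(n\log n)\}^{1/9}$ | $\varepsilon+n^{-1/4}$ |
| $1/2<t\le3/4$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/3}$ | $n^{-1/4}$ |
| $t>3/4$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |

Table 1: Order of the minimax risk as $n\to\infty$, for $\beta=1$, $d=a=2$, $b=0$ and $s=4$.

The uniform design simulated by Boente, González-Manteiga and Pérez-González (2009) corresponds to $a=0$, where the rates agree. The gains of a few percent that they report are therefore a different phenomenon from the one in part b).

## 6 Concluding Remarks

In model (4), the incomplete cases improve the minimax rate for some contamination levels exactly when $a>0$. Their role is to show where a given number of respondents comes from a large population, and may therefore consist largely of anomalous units.

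The results concern estimation at one point and require correctly recorded covariates. The estimators adapt to $\varepsilon$ but not to the parameters in **H1** to **H4**, and their constants have not been optimized for practical use. The lower bounds use logistic errors, and we do not claim them for errors known to be normal. Proposition 3.3.1 concerns a median in the second stage and says nothing about other scores.

## A Appendix: Proofs

### A.1 Upper Bounds

**Lemma A.1.** *There is an absolute constant $c_*\in(0,1/2]$ such that, if $N$ is Poisson with mean $\lambda$ and $k\ge0$,*

$$2c_*\min\{1,(k+1)\lambda\}\le E\Phi_k(N)\le\min\{2,(k+1)\lambda\},\qquad E\Phi_k(N)^2\le4^{k+1}\min(1,\lambda).$$

PROOF. Let $\mathcal L_k$ be the Laguerre polynomial, $J_0$ the Bessel function, and $T$ a Gamma variable with shape $k+1$ and unit scale. Formula (5.4.1) of Szegő (1975) is the second equality in

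$$E\Big[(-1)^N\binom kN\Big]=e^{-\lambda}\mathcal L_k(\lambda)=E\,J_0\big(2\sqrt{\lambda T}\big).$$

The function

$$1-J_0(2\sqrt z)=\frac1\pi\int_0^\pi\{1-\cos(2\sqrt z\sin\vartheta)\}\,d\vartheta$$

is at most $\min(2,z)$. It is continuous, positive for $z>0$, equivalent to $z$ at zero, and tends to one at infinity. Hence it is at least an absolute multiple of $\min(1,z)$.

We have $ET=k+1$, and the Paley–Zygmund inequality gives $P\{T\ge(k+1)/2\}\ge1/8$. The bounds on $E\Phi_k(N)$ follow. The last bound holds because $\Phi_k(0)=0$ and $|\Phi_k|\le2^{k+1}$. $\square$

Fix $h$. We say that preliminary weights have *characteristics* $(\nu,V)$, where $\nu$ is a finite positive measure on $I_h$, if for every block $B$ and every bounded $f$ on $I_h\times\mathbb R$,

$$\begin{gathered}
ES_B[f]=\int_BE\{\delta f(\mathbf X,Y)\mid\mathbf X=\mathbf x\}\,d\nu(\mathbf x),\\
\operatorname{Var}S_B[f]\le V\|f\|_\infty^2\,ES_B[1],\qquad \nu(G_h\cap B)\ge c_*\kappa\,|G_h\cap B|.
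\end{gathered}\tag{A.1}$$

**Lemma A.2.** *Assume **H1**, **H2**, **H4** and $\varepsilon\le1/2$. The constants $M$ and $\tau_0$ can be chosen so that, for any weights with characteristics $(\nu,V)$,*

$$|\widehat m_h-m(\mathbf 0)|\le C\Big\{h^\beta+\frac{\varepsilon\,\nu(I_h)}{h^{b+d}}\Big\}+Z_h,\qquad Z_h\ge0,\qquad EZ_h^2\le\frac{CV}{h^{b+d}}.$$

PROOF. *The expected score.* Put $\Psi(z,\varsigma)=E\psi(z+\varsigma u)$ for $|z|\le2L$ and $1/L\le\varsigma\le L$. All derivatives of $\psi$ decay exponentially, so each partial derivative of $\Psi$ is bounded uniformly in $F_0$. By **H2**, $\Psi(0,\varsigma)=0$ and $\partial_z\Psi\ge\psi'(4L)/2$.

For $|t|\le L$, let $\Psi_t(\mathbf x)=\Psi(m(\mathbf x)-t,\sigma(\mathbf x))$. By **H1** and the chain rule,

$$\|\Psi_t\|_\beta\le C,\qquad \Psi_{m(\mathbf 0)}(\mathbf 0)=0,\qquad|\Psi_t(\mathbf 0)|\ge c\,|t-m(\mathbf 0)|.\tag{A.2}$$

The Taylor polynomial $P_t\in\mathcal P$ of $\Psi_t$ at $\mathbf 0$ thus satisfies $|\Psi_t-P_t|\le Ch^\beta$ and $|P_t|\le C$ on $I_h$.

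*Choice of the constants.* Write $\|P\|=\sup_{I_h}|P|$ and $\kappa'=2^{-d-1}\kappa$. Call a block *good* if $|G_h\cap B|\ge\kappa'|B|$. The other blocks contain a part of $G_h$ of volume at most $\kappa h^d/2$. Hence the good blocks have total volume at least $\kappa'|I_h|$.

The Remez inequality of Brudnyi and Ganzburg (1973) provides $C_R=C_R(\beta,d,\kappa)\ge1$ such that $\|P\|\le C_R\sup_A|P|$ whenever $P\in\mathcal P$, $A\subset I_h$ and $|A|\ge\kappa'|I_h|$. By equivalence of norms on $\mathcal P$, the oscillation of $P$ on a block is at most $C_1\|P\|/M$, with $C_1=C_1(\beta,d)$. Choose

$$M\ge4C_1C_R,\qquad\tau_0=c_*\kappa^2\kappa'M^{-d}/4.$$

Put $\bar S_B=ES_B[1]$. On $G_h$ we have $E(\delta\mid\mathbf X)\ge\kappa h^b/2$, so (A.1) gives $\bar S_B\ge2\tau$ for every good block.

*Fluctuations.* Let $\Xi_B$ be the supremum of $|S_B[f]-ES_B[f]|$ over the functions $\psi(y-t)$ with $|t|\le L$ and the polynomials $P\in\mathcal P$ with $\|P\|\le1$. Then $E\Xi_B^2\le CV\bar S_B$. For the polynomials, apply (A.1) to a basis of monomials in $\mathbf x/h$. For the scores, apply it to $\psi$ and $\psi'$ and use $\sup_t|D(t)|\le|D(-L)|+\int_{-L}^L|D'(t)|\,dt$ for the centered process $D$.

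The number of blocks is constant. Therefore

$$\zeta=\max_B\frac{\Xi_B}{\max(\bar S_B,\tau)}\qquad\text{satisfies}\qquad E\zeta^2\le CV/\tau.$$

Put $\zeta_0=1/(12C_R)$. If $\zeta>\zeta_0$, the estimation error is at most $2L\le2L\zeta/\zeta_0$. Suppose from now on that $\zeta\le\zeta_0$. Then all good blocks are active, and every active block satisfies

$$S_B[1]\ge\tfrac34\max(\bar S_B,\tau).\tag{A.3}$$

*Solvability of (5).* Let $B$ be good and $\|P\|=1$. The ratio $ES_B[P]/\bar S_B$ is an average of $P$ over $B$. It differs from $S_B[P]/S_B[1]$ by at most $2\Xi_B/S_B[1]\le3\zeta_0$. The Remez inequality gives

$$1\le C_R\Big\{\max_{B\text{ good}}\frac{|S_B[P]|}{S_B[1]}+3\zeta_0+\frac{C_1}M\Big\}\le C_R\max_{B\text{ good}}\frac{|S_B[P]|}{S_B[1]}+\frac12.$$

By homogeneity, $|P(\mathbf 0)|\le2C_R\max_{B\text{ good}}|S_B[P]|/S_B[1]$ for all $P\in\mathcal P$. By the Hahn–Banach theorem, (5) has a solution of $\ell_1$ norm at most $2C_R$. The chosen solution therefore satisfies $\sum_B|\gamma_B|\le C$.

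*Conclusion.* Let $f_t(\mathbf x,y)=\psi(y-t)-P_t(\mathbf x)$. By (4), on $I_h$,

$$|E(\delta f_t\mid\mathbf X)|\le Ch^\beta E(\delta\mid\mathbf X)+C\varepsilon.$$

Hence $|S_B[f_t]|\le C\{h^\beta\bar S_B+\varepsilon\nu(I_h)+\Xi_B\}$. By (5) and (A.3), uniformly in $|t|\le L$,

$$\Big|\sum_iw_i\psi(y_i-t)-\Psi_t(\mathbf 0)\Big|=\Big|\sum_{B\text{ active}}\gamma_B\frac{S_B[f_t]}{S_B[1]}\Big|\le C\Big\{h^\beta+\frac{\varepsilon\nu(I_h)}\tau+\zeta\Big\}.$$

Compare the criterion (6) at $\widehat m_h$ and at $m(\mathbf 0)$. This shows that $|\Psi_{\widehat m_h}(\mathbf 0)|$ is at most twice the right-hand side. The lemma follows from (A.2), with $Z_h=C\zeta$. $\square$

**Lemma A.3.** *Let $h_0\le h_*\le1$. Suppose that, for every $h\in\mathbb D$ with $h\ge h_*$,*

$$|\widehat m_h-m(\mathbf 0)|\le Kh^\beta+Z_h,\qquad Z_h\ge0,\qquad EZ_h^2\le\frac{C\,(h/h_0)^{1/2}}{nh^{b+d}}.\tag{A.4}$$

*Then the final estimate in (8) has root mean squared error at most $C(1+K)h_*^\beta$.*

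PROOF. Put $e_h=|\check m_h-m(\mathbf 0)|$. Step (8) either reaches $\widehat m_{h/2}$ or moves towards it by exactly $Kh^\beta$. Hence

$$e_{h/2}\le\max\{|\widehat m_{h/2}-m(\mathbf 0)|,\ e_h-Kh^\beta\}.$$

By induction, $e_h\le Kh^\beta+\max_{h'\ge h}Z_{h'}$ for all dyadic $h\ge h_*$.

Let $\bar h\le2h_*$ be the smallest such $h$. The later steps move the estimate by at most $K\sum_{h\le\bar h}h^\beta\le CKh_*^\beta$. Finally, $b+d\ge1$ gives

$$\sum_{h\ge\bar h}EZ_h^2\le\frac{C}{nh_0^{b+d}}=Ch_0^{2\beta}.\qquad\square$$

Each of the next three proofs establishes (A.4) with a constant that does not depend on $n$ or $\varepsilon$. We take $K$ to be the largest of these three constants.

PROOF OF PROPOSITION 3.2.1 a). The weights $1/n$ have characteristics $(\mu,1/n)$. By **H3**, for $h\ge h_2$,

$$\varepsilon\mu(I_h)/h^{b+d}\le\varepsilon h^{-b-a}/\kappa\le h^\beta/\kappa.$$

Apply Lemmas A.2 and A.3 with $h_*=\max(h_0,h_2)$. $\square$

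PROOF OF THEOREM 4.1.1 a). Extend the sample to an infinite sequence, and consider the estimator that always uses the first $n'$ units. It differs from $\widehat m_{\rm T}$ only when $n'>n$, an event of probability at most $e^{-cn}$. Both estimators lie in $[-L,L]$, so their risks differ by at most $Ch_0^\beta$.

For the modified estimator, different cells are independent and $N_A$ is Poisson with mean $n\mu(A)/2$. Given $N_A$, the units in $A$ are independent draws from the law conditional on $\mathbf X\in A$. The first identity in (A.1) therefore holds for the measure $\nu$ that is proportional to $\mu$ on each cell and has

$$\nu(A)=\frac{E\Phi_k(N_A)}{n(k+1)}.$$

By Lemma A.1,

$$c_*\min\Big\{\mu(A),\frac1{n(k+1)}\Big\}\le\nu(A)\le\min\Big\{\mu(A),\frac2{n(k+1)}\Big\}.\tag{A.5}$$

Each set $G_h\cap B$ is a union of cells, and $|A|\le1/[n(k+1)]$. So (A.5) gives the last condition in (A.1).

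Let $S_A[f]$ be the contribution of the cell $A$. Jensen's inequality and Lemma A.1 yield

$$ES_A[f]^2\le\frac{E\Phi_k(N_A)^2}{n^2(k+1)^2}\,\|f\|_\infty^2\,E(\delta\mid\mathbf X\in A)\le\frac{C4^k}n\,\|f\|_\infty^2\,ES_A[1].$$

Thus (A.1) holds with $V=C4^k/n\le C(h/h_0)^{1/2}/n$.

There are at most $Ch^d\max\{h^{-sd},n(k+1)\}$ cells. By (A.5) and **H3**,

$$\frac{\varepsilon\nu(I_h)}{h^{b+d}}\le\frac{C\varepsilon}{h^b}\Big[1+\min\Big\{h^{-a},\frac{h^{-sd}}{n(k+1)}\Big\}\Big].\tag{A.6}$$

With $\eta=\varepsilon/(nh_0^{\beta+b+sd})$, we have $\Lambda=\log(e+\eta)$ and $(h_3/h_0)^{\beta+b+sd}=\eta/\log(e+\eta)$. It follows that

$$\Lambda\asymp1+\log\{\max(h_0,h_3)/h_0\}.\tag{A.7}$$

Consequently $k+1\ge c\Lambda$ whenever $h\ge\max(h_0,h_3)$. By (9), the right-hand side of (A.6) is then at most $Ch^\beta$ for all $h\ge h_*=\max\{h_0,h_1,\min(h_2,h_3)\}$. Lemmas A.2 and A.3 complete the proof. $\square$

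PROOF OF PROPOSITION 4.2.1, UPPER BOUND. Use all $n$ units and the cells of Section 2.2, with $v_i=n^{-1}\min\{1,|A|/\mu(A)\}$ for $\mathbf x_i\in A$. These weights have characteristics $(\nu,1/n)$, where $\nu$ is proportional to $\mu$ on each cell and $\nu(A)=\min\{\mu(A),|A|\}$. Hence $\nu(I_h)\le(2h)^d$. Apply Lemmas A.2 and A.3 with $h_*=\max(h_0,h_1)$. $\square$

### A.2 Lower Bounds

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and the total variation distance is at most $\mathsf H$.

Take $\sigma\equiv1$ and standard logistic errors, which satisfy **H2**. Their density $f_0$ has $|(\log f_0)'|\le1$. Therefore

$$f_0(y-t')\ge e^{-|t-t'|}f_0(y-t),\qquad\int\Big\{\sqrt{f_0(y-t)}-\sqrt{f_0(y-t')}\Big\}^2dy\le\frac{(t-t')^2}4.\tag{A.8}$$

Fix $H\in\mathbb D$ and a smooth function $\varphi$ supported in $(-1,1)^d$, with $0\le\varphi\le\varphi(\mathbf 0)=1$. Put

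$$m_0=0,\qquad m_1(\mathbf x)=\Delta\,\varphi(\mathbf x/H),\qquad\Delta=c_0H^\beta,$$

where $c_0\le1$ is small enough that $\|m_1\|_\beta\le1$ for every $H$. An estimator with error less than $\Delta/2$ distinguishes $m_0$ from $m_1$.

For $h\in\mathbb D$, divide $R_h=[h/2,h)^d$ into dyadic *tiles* of side $\ell_h\in(h^s/8,h^s/4]$. Their number is even and at least $h^{-(s-1)d}$. A tile of $R_h$ is *inner* if $h\le H$. On all other tiles $m_0=m_1$.

For a tile $U\subset R_h$, choose $\chi_U$ with values in $[0,1]$ that vanishes outside $U$ and equals one on the concentric cube of half the side. We take it Lipschitz with constant $4/\ell_h$ for $\|\cdot\|_\infty$. Let $g=h^b\chi_U/2$ on each tile $U\subset R_h$, and $g=0$ off the tiles. The integral of $g$ over the inner tiles is at most $H^{b+d}/2$.

A *configuration* assigns to each inner tile a label $\omega_U\in\{0,1\}$ and a load $z_U\ge0$. We regard $\omega$ and $z$ as functions of $\mathbf x$, equal to zero elsewhere. The configuration defines the following intensities for $\mathbf x\in I_1$:

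$$g(\mathbf x)\,f_0\big(y-m_{\omega(\mathbf x)}(\mathbf x)\big)\ \text{ for complete cases},\qquad1+z(\mathbf x)-g(\mathbf x)\ \text{ for incomplete cases}.\tag{A.9}$$

Dividing by the total mass $W=2^d+\int z$ gives a law for one observation.

Put $\theta=1/324$. For $j\in\{0,1\}$, call the configuration *$j$-admissible* if the following three conditions hold.

(i) Every inner tile with $\omega_U\ne j$ satisfies $H^b\Delta\le\varepsilon(1+z_U)$.

(ii) For each $h\le H$, at least a proportion $\theta$ of the tiles of $R_h$ have $\omega_U=j$ and $z_U=0$.

(iii) $\sum_{h\le H}h^{a-d}\int_{R_h}z\le1$.

**Lemma A.4.** *Let $\varepsilon\le1/2$ and $\kappa\le\kappa_0=\theta4^{-d}$. The law given by a $j$-admissible configuration has the form (4) with $m=m_j$ and satisfies **H1** to **H4**. Its covariate density is at least $2^{-d-1}$. If $0<b\le s$, then $p$ is Hölder of order $b/s$ with constant $32$.*

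PROOF. By (iii), $\int_{I_h}z\le h^{d-a}$ for all $h\in\mathbb D$. Hence $2^d\le W\le2^d+1$ and $\mu(I_h)\le2h^{d-a}$. This gives **H3** and the lower bound on the density.

The observed response rate is $r=g/(1+z)\le1/2$. On inner tiles with $\omega_U\ne j$, put

$$p=\frac{e^{-\Delta}r}{1-\varepsilon},\qquad\varepsilon q_{\mathbf x}(dy)=r(\mathbf x)\big\{f_0(y-m_{1-j}(\mathbf x))-e^{-\Delta}f_0(y-m_j(\mathbf x))\big\}dy.$$

The last measure is nonnegative by (A.8). Its mass is at most $r\Delta$, which is at most $\varepsilon$ by (i). Elsewhere put $p=r/(1-\varepsilon)$ and $q_{\mathbf x}=0$. Then $p\le1$, and (4) holds with $m=m_j$.

Let $G_h$ be the union of the central cubes of the tiles in (ii), or of all tiles of $R_h$ if $h>H$. It is a union of dyadic cubes of side at least $h^s/32$. Its volume is at least $\theta4^{-d}h^d$, and $p\ge h^b/2$ on it. This proves **H4**.

Finally, $p$ is the supremum of functions $c_Uh^b\chi_U$ with $0\le c_U\le1$. Between points at distance $t$, each of them varies by at most $h^b\min(1,32t/h^s)$. When $0<b\le s$, this is at most $32t^{b/s}$. $\square$

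We first use fixed configurations. If $\varepsilon=0$, only the first of them is needed.

PROOF OF PROPOSITION 4.2.1, LOWER BOUND. Let $H$ be the largest dyadic number not exceeding $h_0$. The configuration with $z=0$ and all inner labels equal to $j$ is $j$-admissible. By (A.8), the two resulting sample laws satisfy

$$\mathsf H^2\le nH^{b+d}\Delta^2/8\le1/8.$$

Under one of them, any estimator errs by at least $\Delta/2\ge ch_0^\beta$ with probability at least $(1-8^{-1/2})/2>1/4$.

Next let $H$ be the largest dyadic number not exceeding $h_1$, so that $H^b\Delta\le\varepsilon$. Take $z=0$ and *balanced* labels, meaning that half of the tiles of each $R_h$, $h\le H$, carry each label. This single configuration is both $0$-admissible and $1$-admissible. Under $m_0$ or $m_1$, the error is therefore at least $ch_1^\beta$ with probability at least $1/2$.

In both constructions $\mu$ is uniform, so knowing $\mu$ does not help. $\square$

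For the remaining proofs put $z_*=H^b\Delta/\varepsilon$. If $a>0$ and $H\le c_1h_2$, then

$$\sum_{h\le H}h^{a-d}z_*|R_h|\le\frac{CH^{\beta+b+a}}\varepsilon\le C\,c_1^{\beta+b+a},\tag{A.10}$$

where $C$ does not depend on $c_1$.

PROOF OF PROPOSITION 3.2.1 b). The preceding proof gives the term $h_0^\beta$. It also gives $h_2^\beta$ when $a=0$, since then $h_2=h_1$.

Let $a>0$. Choose $c_1\le1$ so that (A.10) is at most one, and let $H$ be the largest dyadic number not exceeding $c_1h_2$. Fix balanced labels. Under hypothesis $j$, put $z_U=z_*$ on inner tiles with $\omega_U\ne j$, and $z_U=0$ on the others. This configuration is $j$-admissible.

The two hypotheses have the same $W$ and the same intensity of complete cases. So $(\delta,\delta\mathbf X,\delta Y)$ has the same law under both. Under one of them, a complete-case estimator errs by at least $\Delta/2\ge ch_2^\beta$ with probability at least $1/2$. $\square$

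PROOF OF PROPOSITION 3.3.1. Modify the two laws just constructed by making each unit, with probability $3/4$, an incomplete case at the origin. Since $a=d$, **H3** still holds. So does **H4**, because $2^{-d-3}\ge\kappa_0$.

The complete cases still have the same law under both hypotheses. Under one of them, $\widetilde m(\mathbf 0)$ therefore errs by at least $\Delta/2$ with probability at least $1/2$.

By Hoeffding's inequality, more than half of the units lie at the origin, except with probability $e^{-n/8}\le1/4$. These units have maximal kernel weight and share the imputed value $\widetilde m(\mathbf 0)$. On that event $\widehat m_{\rm I}=\widetilde m(\mathbf 0)$. $\square$

In the proof of Proposition 3.2.1 b), the incomplete cases can reveal the hypothesis, because they accumulate on the tiles with the wrong label. To hide this information we randomize both labels and loads.

**Lemma A.5.** *For each integer $J\ge2$ there are probability measures $\pi_0$ on $\{0\}\cup[1,J^2]$ and $\pi_1$ on $[1,J^2]$ whose moments agree up to order $J$. Their common mean is at most $81$, and $\pi_0(\{0\})\ge1/81$.*

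PROOF. Let $T_J$ be the Chebyshev polynomial, and put

$$F(\xi)=\frac{1-T_J(1-2\xi/J^2)}{2\xi}.$$

This is a polynomial of degree $J-1$, with $F(0)=1$ and $0\le F(\xi)\le1/\xi$ on $(0,J^2]$.

Chebyshev's extremal inequality states that a polynomial of degree at most $2J$ bounded by one on $[-1,1]$ is bounded by $T_{2J}(|x|)$ at any $|x|>1$. Apply it to $PF$ on $[1,J^2]$, where $P$ has degree at most $J$. We obtain

$$|P(0)|\le T_{2J}\Big(\frac{J^2+1}{J^2-1}\Big)\sup_{[1,J^2]}|PF|\le\Big(\frac{J+1}{J-1}\Big)^{2J}\sup_{[1,J^2]}\frac{|P(\xi)|}\xi\le81\sup_{[1,J^2]}\frac{|P(\xi)|}\xi.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\varpi$ on $[1,J^2]$ with $\int P\,d\varpi=P(0)$ for all such $P$ and $\int\xi\,d|\varpi|\le81$.

Add a unit mass at zero to $\varpi^-$. The resulting measure has the same moments of orders $0,\dots,J$ as $\varpi^+$, and their common mass lies in $[1,81]$. Normalizing them gives $\pi_0$ and $\pi_1$, respectively. $\square$

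PROOF OF THEOREM 4.1.1 b). The terms $h_0^\beta$ and $h_1^\beta$ were obtained in the proof of Proposition 4.2.1. We may thus assume that $\min(h_2,h_3)>\max(h_0,h_1)$. This forces $\varepsilon>0$ and $a>0$. It also forces $s>1$, because $h_3\le h_0$ when $s=1$.

Let $H$ be the largest dyadic number not exceeding $c_1\min(h_2,h_3)$. The constant $c_1\le1$ will be taken small, and the constants $C$ below do not depend on it. Put

$$J=8+\big\lceil\log_2(1+nH^{2\beta+b+d})\big\rceil.$$

Since $nH^{2\beta+b+d}\le(h_3/h_0)^{2\beta+b+d}$, (A.7) gives $J\le C\Lambda$.

*The priors.* Under prior $j$ the inner tiles are independent. The label $\omega_U$ is a fair coin and $z_U=z_*\xi_U$. Here $\xi_U$ has law $\pi_0$ if $\omega_U=j$, and law $\pi_1$ otherwise.

Condition (i) always holds, because $\pi_1$ is supported on $[1,J^2]$. A tile has $\omega_U=j$ and $z_U=0$ with probability at least $2\theta$. By Chernoff's inequality, (ii) fails with probability at most

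$$\sum_{h\le H}\exp\{-\theta h^{-(s-1)d}/4\}.$$

By Markov's inequality, (A.10) and the bound on the mean in Lemma A.5, (iii) fails with probability at most $Cc_1^{\beta+b+a}$. The same bounds show that $W$ is almost surely finite. Since $s>1$ and $H\le c_1$, for small $c_1$ the configuration is $j$-admissible with probability at least $0.95$.

*A Poisson experiment.* Given the configuration, observe a Poisson process whose intensities are $100n$ times those in (A.9). By Chebyshev's inequality, it has at least $n$ points with probability at least $0.99$. On that event, $n$ of its points chosen at random form a sample from the normalized law.

Split the incomplete cases into a baseline process of intensity $100n(1-g)$ and an extra process of intensity $100nz$. Revealing this split can only increase the distance between the two hypotheses. The baseline process and everything outside the inner tiles do not depend on the configuration. The extra points of a tile are uniformly placed on it. Thus only the following two observations on each inner tile $U$ matter:

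- The process of complete cases. Its law is $P_0$ or $P_1$ according to the label.
- The number of extra points. It is Poisson with mean $\lambda_U\xi_U$, where $\lambda_U=100nz_*|U|$.

Let $Q_0$ and $Q_1$ be the laws of this number when $\xi_U$ has law $\pi_0$ and $\pi_1$. Under the two priors, the observation on $U$ has laws

$$\Pi_0=\tfrac12(P_0\otimes Q_0+P_1\otimes Q_1),\qquad\Pi_1=\tfrac12(P_0\otimes Q_1+P_1\otimes Q_0).$$

Different tiles are independent.

*Factorization.* We have $\Pi_0\pm\Pi_1=\frac12(P_0\pm P_1)\otimes(Q_0\pm Q_1)$. Consider

$$\mathsf D(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ},$$

which satisfies $\mathsf H^2\le\mathsf D\le\min\{2\mathsf H^2,\|P-Q\|_1\}$. Then

$$\mathsf H^2(\Pi_0,\Pi_1)\le\mathsf D(\Pi_0,\Pi_1)=\tfrac12\,\mathsf D(P_0,P_1)\,\mathsf D(Q_0,Q_1)\le\mathsf H^2(P_0,P_1)\,\|Q_0-Q_1\|_1.\tag{A.11}$$

For Poisson processes, $\mathsf H^2$ between the laws is at most $\mathsf H^2$ between the intensities. So (A.8) gives

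$$\mathsf H^2(P_0,P_1)\le25\,n\Delta^2\int_Ug.$$

For the other factor, take $c_1$ small enough that

$$\lambda_UJ\le\frac{Cn\Lambda H^{\beta+b+sd}}\varepsilon=C\Big(\frac H{h_3}\Big)^{\beta+b+sd}\le\frac1{4e}.$$

All the Poisson means are then at most $\bar\lambda=J/(4e)$. Expand $e^{-\lambda}\lambda^i/i!$ in powers of $\lambda$. The terms of degree at most $J$ have equal expectations under $\pi_0$ and $\pi_1$. Therefore

$$\|Q_0-Q_1\|_1\le\sum_{l>J}\ \sum_{i=0}^l\frac{\bar\lambda^l}{i!\,(l-i)!}=\sum_{l>J}\frac{(2\bar\lambda)^l}{l!}\le\sum_{l>J}\Big(\frac{2e\bar\lambda}l\Big)^l\le2^{-J}.$$

Sum (A.11) over the inner tiles. The two laws of the whole process satisfy

$$\mathsf H^2\le13\,nH^{2\beta+b+d}\,2^{-J}\le1/16.$$

Their total variation distance is thus at most $1/4$.

*Conclusion.* Suppose that an estimator errs by at least $\Delta/2$ with probability at most $\alpha$ throughout the model. Apply it to $n$ random points of the process and choose the nearer of $0$ and $\Delta$, deciding arbitrarily if there are too few points. The two error probabilities of this test add up to at most $2(\alpha+0.05+0.01)$. They must add up to at least $3/4$, so $\alpha>1/4$. Since $\Delta\ge c\min(h_2,h_3)^\beta$, the theorem follows. $\square$

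PROOF OF COROLLARY 5.1. We always have $h_1\le h_2$, with equality when $a=0$. This gives a).

Put $h=\max(h_0,h_1)$. If $nh^{sd}\ge1$, then $\varepsilon/n\le h^{\beta+b+sd}$. Hence $h_3\le h$ and $\rho_{\rm all}=\rho_\mu$. The condition in b) says that $h_1\ge h_0$ and $nh_1^{sd}\ge1$, which proves b). If $sd\le2\beta+b+d$, then $nh_0^{sd}\ge1$, which proves sufficiency in c).

For necessity, let $sd>2\beta+b+d$ and take $\varepsilon=h_0^{\beta+b}$. Then $h_1=h_0$, while $h_2/h_0$ and $h_3/h_0$ both tend to infinity with $n$. $\square$
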